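# A biased stochastic three-term conjugate gradient algorithm with optimal complexity under general gradient dominance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Yuan, Lu and Wei combined a three-term conjugate gradient (CG) direction, the stochastic recursive gradient algorithm (SARAH) and a bandwidth-based step size, and stated a linear rate for $\lambda$-gradient dominated sums of $N$ functions. This paper treats the general condition $\|\nabla\phi\|\ge g(\phi-\phi_*)$, where $g$ is any continuous nondecreasing modulus. We keep the three-term direction, allow any step rule inside a fixed band, and control sampling and restarts by the length of the path travelled. Without knowing $g$, the resulting algorithm reaches accuracy $\epsilon$ with $O(NK(\sqrt N/\delta)+K(1/L))$ component evaluations. Here $L$ is the smoothness constant of the average, $\delta$ measures the dissimilarity of the components, and $K(\tau)$ counts the steps of a scalar proximal iteration determined by $g$. We prove a matching lower bound for all randomized algorithms whenever the Lipschitz constant of $g^2$ is at most a small fixed multiple of $L$. Tight finite-sum bounds were previously known for the Łojasiewicz exponent $\theta=1/2$. Our result covers every $\theta\ge1/2$. For $\theta>1/2$, the worst-case additive cost is $N\log\log N$, $N\log^*N$ or $N$ according as $\theta<1$, $\theta=1$ or $\theta>1$.

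**Keywords:** machine learning; stochastic conjugate gradient; SARAH algorithm; bandwidth-based step size; Kurdyka–Łojasiewicz inequality; oracle complexity

## 1. Introduction

Training a model by empirical risk minimization leads to the problem

$$\min_{\omega\in\mathbb R^d}\ \phi(\omega)=\frac1N\sum_{i=1}^N\phi_i(\omega),\tag{1.1}$$

where the losses $\phi_i$ are smooth and possibly non-convex. One *oracle call* returns $\phi_i(\omega)$ and $\nabla\phi_i(\omega)$ for a chosen pair $(i,\omega)$. We write $\phi_*=\inf\phi$ and $S(\omega)=\phi(\omega)-\phi_*$. The task is to reduce the gap $S$ from at most $\Delta$ to at most $\epsilon\in(0,\Delta)$ with few calls.

Variance-reduced estimators such as SVRG [1] and SARAH [2] avoid computing a full gradient at every step. Wang et al. [3] built a three-term CG algorithm, called SCGBW, on the SARAH estimator. Their main theorem states linear convergence under Polyak's condition $S\le\lambda\|\nabla\phi\|^2$ [4]. This condition excludes objectives that are flatter than a quadratic near their minimizers. Such objectives are covered by the Kurdyka–Łojasiewicz (KL) inequality $\|\nabla\phi\|\ge g(S)$, in which Polyak's condition is the case $g(s)=\sqrt{s/\lambda}$. We determine the complexity of (1.1) as a function of $g$ and attain it with a three-term CG algorithm.

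### 1.1. Related works

- **Stochastic conjugate gradient algorithms.** Three-term directions with automatic descent were studied by Zhang et al. [5]. The direction used in [3] and here is due to Ouyang et al. [6]. Huang et al. [7] coupled a CG direction with SARAH. The step size in [3] clips a Barzilai–Borwein (BB) step [8] to a band, following Wang and Yuan [9].

- **Complexity under Polyak's condition.** For $L$-smooth components, PAGE [10] needs $O((N+\sqrt N\lambda L)\log(\Delta/\epsilon))$ calls. The factor $\sqrt NL$ can be refined to $L+\sqrt N\delta$, where $\delta^2$ is the Hessian variance [11, 12]. Lower bounds for deterministic and linear-span algorithms appear in [13] and [14]. The strongest result is that of Peng et al. [15]. For condition numbers bounded away from one, they show that the randomized minimax complexity has order
$$N+\frac{N\log(\Delta/\epsilon)}{\log(1+\sqrt N/(\lambda L))}.\tag{1.2}$$

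- **General gradient dominance.** Bolte et al. [16] bounded deterministic descent methods for convex KL functions by a one-dimensional proximal sequence. For finite sums with $g(s)\propto s^\theta$ and $1/2<\theta\le1$, Fatkhullin et al. [17] obtained $O(N+\sqrt N\epsilon^{1-2\theta})$ calls up to logarithmic factors, with a schedule that depends on $\theta$. Masiha et al. [18] proved lower bounds for such powers with deterministic and bounded-variance oracles. We know of no matching finite-sum lower bound for any $\theta>1/2$.

- **Position of this paper.** We show that the proximal sequence of [16], run with step $\sqrt N/\delta$, measures the progress that one pass over the data allows. It governs both the upper and the lower bound.

### 1.2. Our contributions

Let $g:[0,\Delta]\to[0,\infty)$ be continuous and nondecreasing, with $g(0)=0$ and $g(s)>0$ for $s>0$. We call $g$ a *modulus* and set $g(s)=g(\Delta)$ for $s>\Delta$. For $\tau,s>0$, let $P_\tau(s)$ be the unique $a\in(0,s)$ such that

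$$\Lambda(a,s):=\int_a^s\frac{dv}{g(v)}=\tau g(a).\tag{1.3}$$

Put $P_\tau(0)=0$, write $P_\tau^k$ for the $k$th iterate, and define

$$K(\tau)=\min\{k:P_\tau^k(\Delta)\le\epsilon\},\qquad Q=N\,K(\sqrt N/\delta)+K(1/L).\tag{1.4}$$

In the variable $r=\int ds/g(s)$, the gap is a convex function $s=\psi(r)$. Equation (1.3) is then the proximal step $r^+=r-\tau\psi'(r^+)$. Our results are as follows.

1) One stochastic three-term CG algorithm reaches accuracy $\epsilon$ with $O(Q)$ calls for every modulus (Theorem 3.2). Its parameters do not depend on $g$, $\Delta$ or $\epsilon$, and it stores a fixed number of vectors.

2) Every randomized algorithm needs $\Omega(Q)$ calls, provided that $\epsilon\le\Delta/2$, $\delta\le\sqrt NL$ and $g^2$ is $c_0L$-Lipschitz for an absolute constant $c_0$ (Theorem 4.1).

3) Under Polyak's condition, our bound recovers (1.2) when $\delta=L$ and sharpens the bounds of [10–12, 15] when $\delta\ll L$ (Corollary 3.1).

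4) For power moduli with $\theta>1/2$, we replace the logarithmic factors in [17] by an explicit additive term, which the lower bound shows to be necessary (Corollary 3.2).

### 1.3. Work plan

Section 2 describes the algorithm and explains why it departs from SCGBW. Section 3 proves the upper bounds. Section 4 proves the lower bound, and Section 5 concludes.

## 2. Motivation

### 2.1. The gradient estimator

For a mini-batch $H$, let $\phi_H$ be the average of the sampled losses. Both SARAH and SVRG have the form

$$\zeta_j=\nabla\phi_{H_j}(\tilde\omega_j)-\nabla\phi_{H_j}(\tilde\omega_{\pi_j})+\zeta_{\pi_j},\qquad \zeta_0=\nabla\phi(\tilde\omega_0),\tag{2.1}$$

with $\pi_j=j-1$ and $\pi_j=0$, respectively.

The SARAH recursion retains its early errors, which become harmful once the gradient has shrunk. We therefore make one update with $\pi_j=0$ whenever the gradient estimate falls to a new dyadic scale. Batch sizes are proportional to the distance travelled divided by that scale.

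Related devices are known: nested reference points [19], sample sizes that depend on the step length [20], and refreshes triggered by accumulated movement [21]. Our combination makes the costs and the relative variances of all scales sum geometrically.

### 2.2. The stochastic three-term CG direction

Fix $\mu_1>0$ and $\mu_2\ge0$. As in [3, 6], let $D_0=-\zeta_0$ and

$$D_j=-\zeta_j+\frac{(\zeta_j^TY_j)D_{j-1}-(\zeta_j^TD_{j-1})Y_j}{\mu_1\|Y_j\|\|D_{j-1}\|+\mu_2\|Y_j\|\|\zeta_j\|+\|\zeta_{j-1}\|^2}.\tag{2.2}$$

Our analysis allows any vector $Y_j$ computed from the information already obtained. Examples are $\zeta_j-\zeta_{j-1}$ and a mini-batch version of the function-value correction in [3]. We write $\Gamma=(1+4/\mu_1^2)^{1/2}$.

### 2.3. The bandwidth-based step size

SCGBW uses the band $[b/j,B/j]$, whereas its analysis [3, Lemma 3.1] treats the steps as lying in $[b,B]$. This matters for the contraction factor $2\lambda/(b(m+1))$ stated in [3, Theorem 3.2], where $m$ is the inner loop size.

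Take $d=1$, $\phi_i(\omega)=\omega^2/2$, $L=1$ and $\lambda=1/2$. Use full batches, and let $b$, $B$ and the initial step equal $1/4$. The hypotheses of that theorem hold, and the fraction in (2.2) vanishes. Since $(1-\frac1{4j})^4\ge1-\frac1j$,

$$\frac{|\phi'(\omega_1)|^2}{|\phi'(\omega_0)|^2}=\Big(\frac34\Big)^2\prod_{j=1}^{m-1}\Big(1-\frac1{4j}\Big)^2\ge\frac{(3/4)^4}{\sqrt{m-1}}.$$

For large $m$ this exceeds the stated factor $4/(m+1)$. We therefore use the fixed band $[b,B]$. Inside it, the step may be chosen by any rule based on past information, such as a clipped BB rule.

### 2.4. A stochastic three-term CG algorithm with path-length sampling

For $v>0$, let $\lfloor v\rfloor_2=2^{\lfloor\log_2v\rfloor}$, and let $\lfloor0\rfloor_2=0$.

**Algorithm 1.** Given $m\ge1$, $0<b\le B$, $\tau>0$, $\mu_1$, $\mu_2$ and $\omega_0$, do the following for $t=1,2,\dots$

1. Set $\tilde\omega_0=\omega_{t-1}$, $\zeta_0=\nabla\phi(\tilde\omega_0)$, $D_0=-\zeta_0$ and $\ell_0=0$.
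2. For $j=1,\dots,m$:
   - Choose $\eta_{j-1}\in[b,B]$ and set $\tilde\omega_j=\tilde\omega_{j-1}+\eta_{j-1}D_{j-1}$.
   - Set $\ell_j=\ell_{j-1}+\|\tilde\omega_j-\tilde\omega_{j-1}\|$ and $\gamma_j=\lfloor\min_{i<j}\|\zeta_i\|\rfloor_2$.
   - If $\ell_j\ge\tau\gamma_j$ or $j=m$, set $J=j$ and go to Step 3.
   - Set $\pi_j=j-1$ if $j\ge2$ and $\gamma_j=\gamma_{j-1}$. Otherwise set $\pi_j=0$.
   - Set $c_j=(\ell_j-\ell_{\pi_j})/(\tau\gamma_j)$. Draw a mini-batch $H_j$ of $h_j=\lceil Nc_j\rceil$ independent uniform indices.
   - Compute $\zeta_j$ by (2.1) and $D_j$ by (2.2).
3. Set $\omega_t=\tilde\omega_J$ if $\phi(\tilde\omega_J)\le\phi(\tilde\omega_0)$. Otherwise set $\omega_t=\tilde\omega_0$.

For $1\le j<J$ we have $\gamma_j>0$, hence $\zeta_{j-1}\ne0$, so all quotients are defined.

## 3. Global convergence analysis

### 3.1. Assumptions

**Assumption I.** The losses are differentiable, $\nabla\phi$ is $L$-Lipschitz, and for some $\delta>0$ and all $\omega,\omega'$,

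$$\frac1N\sum_{i=1}^N\|\nabla(\phi_i-\phi)(\omega)-\nabla(\phi_i-\phi)(\omega')\|^2\le\delta^2\|\omega-\omega'\|^2.$$

**Assumption II.** We have $S(\omega_0)\le\Delta$. For a modulus $g$, the inequality $\|\nabla\phi(\omega)\|\ge g(S(\omega))$ holds whenever $S(\omega)\le\Delta$.

The assumptions of [3] imply these with $\delta=L$ and $g(s)=\sqrt{s/\lambda}$.

### 3.2. Convergence analysis

**Lemma 3.1.** *The value $P_\tau(s)$ is well defined, nondecreasing in $s$ and nonincreasing in $\tau$. Moreover:*

*(i) For $0<a\le s$, we have $a\le P_\tau(s)$ if and only if $\Lambda(a,s)\ge\tau g(a)$.*

*(ii) We have $s-P_\tau(s)\ge\tau g(P_\tau(s))^2$. In particular, $K(\tau)$ is finite.*

*(iii) For all $\tau,\tau'>0$, we have $K(\tau')\le\lceil\tau/\tau'\rceil K(\tau)$.*

*Proof.* The function $a\mapsto\Lambda(a,s)-\tau g(a)$ is continuous and strictly decreasing. It is positive near $0$ and negative at $s$. It also increases with $s$ and decreases with $\tau$. This gives the first assertions and (i). Part (ii) follows from $\Lambda(a,s)\le(s-a)/g(a)$.

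For (iii), let $k=\lceil\tau/\tau'\rceil$ and $a=P_{\tau'}^k(s)$. Adding $k$ instances of (1.3) gives $\Lambda(a,s)\ge k\tau'g(a)\ge\tau g(a)$. Thus $P_{\tau'}^k\le P_\tau$, and we iterate this inequality. □

**Lemma 3.2.** *The directions satisfy $\zeta_j^TD_j=-\|\zeta_j\|^2$ and $\|\zeta_j\|\le\|D_j\|\le\Gamma\|\zeta_j\|$.*

*Proof.* The fraction in (2.2) is orthogonal to $\zeta_j$ and has norm at most $2\|\zeta_j\|/\mu_1$. □

In particular, $c_j>0$ for $1\le j<J$. Call a maximal interval of indices in $\{1,\dots,J-1\}$ on which $\gamma_j$ is constant a *phase*. Then $\pi_j=0$ at the first index of a phase and $\pi_j=j-1$ at its other indices.

**Lemma 3.3.** *In each outer iteration, $\sum_{j=1}^{J-1}c_j\le2$, and at most $6N+2m$ oracle calls are made.*

*Proof.* Consider a phase with scale $\gamma$ and last index $j$. Its coefficients telescope to $\ell_j/(\tau\gamma)$. This is less than $\gamma_{J-1}/\gamma$, because $\ell_j\le\ell_{J-1}<\tau\gamma_{J-1}$. The scales of the phases are distinct powers of two, each at least $\gamma_{J-1}$. The total is therefore at most $2$.

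The mini-batches cost $2\sum_jh_j\le4N+2m$ calls. Steps 1 and 3 cost $2N$ more. □

**Lemma 3.4.** *Suppose that Assumption I holds. Put $e_j=\zeta_j-\nabla\phi(\tilde\omega_j)$ and $p=3200\,\Gamma^2\delta^2\tau^2/N$. Given the previous outer iterations, with probability at least $1-p$,*

$$\|e_j\|\le\frac{\gamma_j}{20\Gamma}\qquad\text{for all }1\le j<J.\tag{3.1}$$

*Proof.* Let $\mathcal F_j$ contain the history up to the moment before $H_j$ would be drawn. It determines the event $\{j<J\}$ and, on that event, $\tilde\omega_j$, $\gamma_j$, $\pi_j$ and $c_j$.

Set $X_j=(e_j-e_{\pi_j})/\gamma_j$ for $j<J$, and $X_j=0$ otherwise. By (2.1), $\mathbb E[X_j\mid\mathcal F_j]=0$. On $\{j<J\}$ we have $\|\tilde\omega_j-\tilde\omega_{\pi_j}\|\le\ell_j-\ell_{\pi_j}=\tau\gamma_jc_j$, so

$$\mathbb E[\|X_j\|^2\mid\mathcal F_j]\le\frac{\delta^2\|\tilde\omega_j-\tilde\omega_{\pi_j}\|^2}{h_j\gamma_j^2}\le\frac{\delta^2\tau^2}{N}c_j.$$

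By Lemma 3.3, the martingale $M_j=\sum_{i=1}^jX_i$ satisfies $\mathbb E\|M_m\|^2\le2\delta^2\tau^2/N$. Doob's inequality gives $\max_j\|M_j\|\le1/(40\Gamma)$ with probability at least $1-p$.

Finally, $e_0=0$. Hence, if $j$ lies in the phase starting at $i$, then $e_j=\gamma_j(M_j-M_{i-1})$. This yields (3.1). □

**Lemma 3.5.** *Suppose that Assumption I and (3.1) hold, and that $B\le1/(2L\Gamma^2)$. Then, for $0\le j<J$,*

$$\|\nabla\phi(\tilde\omega_j)\|\le\tfrac54\|\zeta_j\|,\qquad\phi(\tilde\omega_j)-\phi(\tilde\omega_{j+1})\ge\tfrac12\eta_j\|\zeta_j\|^2.$$

*Proof.* We show by induction that $\|e_j\|\le\|\zeta_j\|/(4\Gamma)$. This is clear for $j=0$.

For $j\ge1$, (3.1) gives $\|e_j\|\le\|\zeta_{j-1}\|/(20\Gamma)$. Lemma 3.2 gives $L\|\tilde\omega_j-\tilde\omega_{j-1}\|\le\|\zeta_{j-1}\|/2$. Therefore

$$\|\zeta_j\|\ge\|\zeta_{j-1}\|-\|e_{j-1}\|-L\|\tilde\omega_j-\tilde\omega_{j-1}\|-\|e_j\|\ge\Big(1-\frac14-\frac12-\frac1{20}\Big)\|\zeta_{j-1}\|=\frac{\|\zeta_{j-1}\|}5.$$

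This completes the induction and implies the first assertion. For the second, smoothness and Lemma 3.2 give

$$\phi(\tilde\omega_{j+1})-\phi(\tilde\omega_j)\le-\eta_j\|\zeta_j\|^2+\eta_j\Gamma\|e_j\|\|\zeta_j\|+\frac L2\eta_j^2\Gamma^2\|\zeta_j\|^2\le-\frac{\eta_j}2\|\zeta_j\|^2.\qquad\square$$

**Theorem 3.1.** *Suppose that Assumptions I and II hold and that $B\le1/(2L\Gamma^2)$. Then $S(\omega_t)$ is nonincreasing in $t$. Given the previous outer iterations, with probability at least $1-p$,*

$$S(\omega_t)\le\max\Big\{P_{\tau/(7\Gamma)}\big(S(\omega_{t-1})\big),\ P_{b/4}^{\,m}\big(S(\omega_{t-1})\big)\Big\}.\tag{3.2}$$

*Proof.* Step 3 ensures monotonicity. Assume (3.1) and write $S_j=S(\tilde\omega_j)$. By Lemma 3.5, $\Delta\ge S_0\ge\dots\ge S_J$, so $\omega_t=\tilde\omega_J$. We may assume that $S_J>0$.

For $j<J$, Assumption II and Lemma 3.5 give $\|\zeta_j\|\ge\frac45g(S_j)$ and

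$$\Lambda(S_{j+1},S_j)\ge\frac{S_j-S_{j+1}}{g(S_j)}\ge\frac25\eta_j\|\zeta_j\|.\tag{3.3}$$

Suppose first that $J=m$. The right side of (3.3) is at least $\frac b4g(S_{j+1})$. By Lemma 3.1(i), $S_{j+1}\le P_{b/4}(S_j)$ for every $j<m$, so $S_J\le P_{b/4}^m(S_0)$.

Otherwise $\ell_J\ge\tau\gamma_J$, and $\gamma_J\ge\frac12\min_{j<J}\|\zeta_j\|\ge\frac25g(S_J)$. Summing (3.3) and using Lemma 3.2, we obtain

$$\Lambda(S_J,S_0)\ge\frac{2\ell_J}{5\Gamma}\ge\frac{4\tau}{25\Gamma}g(S_J)\ge\frac\tau{7\Gamma}g(S_J).$$

Lemma 3.1(i) now gives $S_J\le P_{\tau/(7\Gamma)}(S_0)$. □

**Theorem 3.2.** *Suppose that Assumptions I and II hold. Run Algorithm 1 with*

$$m=N,\qquad\tau=\frac{\sqrt N}{80\Gamma\delta},\qquad\frac1{2\Gamma^2(L+\sqrt N\delta)}\le b\le B\le\frac1{2\Gamma^2L}.$$

*The number of oracle calls made until $S(\omega_t)\le\epsilon$ has expectation $O(\Gamma^2Q)$. For each $\alpha\in(0,1)$, it is $O(\Gamma^2Q+N\log(1/\alpha))$ with probability at least $1-\alpha$. The implied constants are absolute.*

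*Proof.* Here $p=1/2$, and an outer iteration costs at most $8N$ calls. Call an outer iteration *successful* if (3.2) holds. Set

$$k_1=K(\tau/(7\Gamma)),\qquad k_2=\lceil K(b/4)/N\rceil.$$

Among $k_1+k_2$ successful iterations, either $k_1$ satisfy the first bound in (3.2) or $k_2$ satisfy the second. The gap never increases and the maps are monotone, so the gap is then at most $\epsilon$.

The number of successes in $t$ iterations stochastically dominates a binomial variable with parameters $t$ and $1/2$. Thus the expected number of iterations is at most $2(k_1+k_2)$. By Hoeffding's inequality, fewer than $t/4$ successes occur with probability at most $e^{-t/8}$. Hence $\lceil4(k_1+k_2)+8\log(1/\alpha)\rceil$ iterations suffice with probability at least $1-\alpha$.

It remains to bound $k_1$ and $k_2$. We have

$$\frac\tau{7\Gamma}=\frac1{560\Gamma^2}\cdot\frac{\sqrt N}\delta,\qquad\frac b4\ge\frac1{16\Gamma^2}\min\Big\{\frac1L,\ \frac1N\cdot\frac{\sqrt N}\delta\Big\}.$$

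Lemma 3.1(iii) gives $k_1\le\lceil560\Gamma^2\rceil K(\sqrt N/\delta)$ and $K(b/4)\le\lceil16\Gamma^2\rceil Q$. Since $Q\ge N$, we conclude that $N(k_1+k_2)=O(\Gamma^2Q)$. □

The user controls $\Gamma$; for example, $\mu_1=2$ gives $\Gamma^2=2$. When $\delta=L$, the admissible band has ratio $B/b$ as large as $1+\sqrt N$.

**Corollary 3.1.** *Let $g(s)=\sqrt{s/\lambda}$ with $\lambda L\ge1/2$. Then*

$$Q\asymp N+\frac{N\log(\Delta/\epsilon)}{\log(1+\sqrt N/(\lambda\delta))}+\lambda L\log\frac\Delta\epsilon.\tag{3.4}$$

*Under the hypotheses of Theorem 3.1 with $p<1$, for every $m\ge1$ we also have*

$$\mathbb E\|\nabla\phi(\omega_t)\|^2\le2\lambda L\,\rho^t\|\nabla\phi(\omega_0)\|^2,$$

*where*

$$\rho=p+(1-p)\max\Big\{\Big(1+\frac\tau{14\Gamma\lambda}\Big)^{-2},\Big(1+\frac b{8\lambda}\Big)^{-2m}\Big\}<1.$$

*Proof.* Solving (1.3) gives $P_\tau(s)=(1+\tau/(2\lambda))^{-2}s$, which implies (3.4). Theorem 3.1 gives $\mathbb ES(\omega_t)\le\rho^tS(\omega_0)$. Now use $\|\nabla\phi\|^2\le2LS$ and $S(\omega_0)\le\lambda\|\nabla\phi(\omega_0)\|^2$. □

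For example, let $\lambda L=\sqrt N$ and $\lambda\delta=1$. The bounds of [10–12, 15] then have order $N\log(\Delta/\epsilon)$, while (3.4) has order $N+N\log(\Delta/\epsilon)/\log N$.

For the next result, let $\log^*w$ be the number of logarithms needed to bring $w$ to at most $1$. Define

$$\Xi_\theta(w)=\begin{cases}\log\log(w+16),&1/2<\theta<1,\\1+\log^*w,&\theta=1,\\1,&\theta>1.\end{cases}$$

**Corollary 3.2.** *Let $g(s)=\sqrt{\Delta/\lambda}\,(s/\Delta)^\theta$, where $\theta>1/2$, $\lambda L\ge1$ and $\epsilon\le\Delta/2$. With constants depending only on $\theta$,*

$$Q=O\Big(N\,\Xi_\theta\Big(\frac{\sqrt N}{\lambda\delta}\Big)+\lambda(L+\sqrt N\delta)\Big(\frac\Delta\epsilon\Big)^{2\theta-1}\Big).\tag{3.5}$$

*This is the exact order of $Q$ whenever $\lambda\delta(\Delta/\epsilon)^{2\theta-1}\ge\sqrt N$.*

*Proof.* Fix $\tau>0$ and put

$$s_k=P_\tau^k(\Delta),\qquad \varrho_k=\frac{s_k}{s_{k+1}},\qquad w_k=\frac\tau\lambda\Big(\frac{s_k}\Delta\Big)^{2\theta-1},\qquad\bar w=\frac\tau\lambda\Big(\frac\epsilon\Delta\Big)^{2\theta-1}.$$

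Then $K(\tau)$ is the first $k$ with $w_k\le\bar w$, and (1.3) becomes

$$w_{k+1}=\int_1^{\varrho_k}v^{-\theta}dv,\qquad w_k=\varrho_k^{2\theta-1}w_{k+1}.\tag{3.6}$$

Let $k_0$ be the first $k$ with $w_k\le1$. We claim that $1+k_0\asymp\Xi_\theta(w_0)$. If $w_{k+1}\ge1$, then $\varrho_k\ge2$. So the sequence falls from any constant to $1$ in $O(1)$ steps. For large values there are three cases.

- If $\theta<1$, then $w_k=w_{k+1}(1+(1-\theta)w_{k+1})^{(2\theta-1)/(1-\theta)}$. Thus $\log w_k/\log w_{k+1}$ tends to $\theta/(1-\theta)>1$ as $w_{k+1}\to\infty$.
- If $\theta=1$, then $w_k=w_{k+1}e^{w_{k+1}}$. Thus $\log\log w_k\le w_{k+1}\le\log w_k$ when $w_{k+1}\ge1$.
- If $\theta>1$, then $w_1<1/(\theta-1)$.

The claim follows in each case. Next, (3.6) gives

$$\frac1{w_{k+1}}-\frac1{w_k}=(2\theta-1)\frac{\int_1^{\varrho_k}v^{-2\theta}dv}{\int_1^{\varrho_k}v^{-\theta}dv}\in\big[(2\theta-1)\varrho_k^{-\theta},\ 2\theta-1\big].$$

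When $w_k\le1$, (3.6) bounds $\varrho_k$ by a constant depending only on $\theta$. Hence $K(\tau)\le k_0+1+O(1/\bar w)$. The upper end of the interval gives

$$K(\tau)\ge\frac{1/\bar w-1/w_0}{2\theta-1}\ge\frac{1-2^{1-2\theta}}{(2\theta-1)\bar w}.$$

Also, $K(\tau)\ge\max\{1,k_0\}$ if $\bar w\le1$. Apply these estimates with $\tau=\sqrt N/\delta$ and $\tau=1/L$. □

## 4. Optimality of the convergence rate

We now consider arbitrary randomized algorithms. They may know all parameters, including $g$, and may query any point.

The hard instance is a chain of hidden random directions, as in [22, 23]. From Peng et al. [15] we take the ideas of spreading each direction over all components and of using two length scales in a block. The new ingredient is a cone-shaped valley around each direction. Its floor can follow any prescribed modulus without cancellation in the gradient.

### 4.1. The hard instances

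Fix $\nu=10^{-4}$. Until Theorem 4.1, assume that

$$g^2\text{ is }\nu\text{-Lipschitz},\qquad\tau\ge1/\nu,\qquad K(\tau)\ge2.$$

Let $s_k=P_\tau^k(\Delta)$ and $n=\lfloor K(\tau)/2\rfloor$, so that $s_{2n-1}>\epsilon$. Put $f_k=s_{2k}$ for $0\le k<n$, and $f_n=0$. For $1\le k\le n$, define

$$\sigma_k=3g(s_{2k-1}),\qquad\beta_k=8\sigma_k,\qquad a_k=\tau\sigma_k/18,\qquad y_k=s_{2k-1}-f_k,$$

$$v_k(y)=\min\{\sigma_k,\ 3g(s_{2k}+y),\ \sqrt y\}.$$

Note that $a_k\ge2\beta_k$. The Lipschitz condition gives

$$y\ge\tfrac\tau2g(s_{2k})^2\quad\Longrightarrow\quad9g(s_{2k}+y)^2\le9(2/\tau+\nu)y<y.\tag{4.1}$$

By Lemma 3.1(ii), this applies to $y=y_k$. Since $s_{2k}+y_k\ge s_{2k-1}$, we get $v_k(y_k)=\sigma_k$.

**Scalar functions.** Write $z_+=\max\{z,0\}$. For $z\le\beta_k$, set

$$R_k(z)=\frac{\beta_k}2+\frac{z_+^2}{2\beta_k},\qquad U_k(z)=y_k+\sigma_k(\beta_k-R_k(z)).$$

For $z\ge\beta_k$, set $R_k(z)=z$ and define $U_k$ by

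$$\int_{U_k(z)}^{y_k}\frac{dy}{v_k(y)}=z-\beta_k$$

until it reaches $0$, after which it stays at $0$. It does reach $0$, because $v_k(y)=\sqrt y$ for small $y$.

Both functions are $C^1$ and constant on $(-\infty,0]$, and $U_k'=-v_k(U_k)$ on $[\beta_k,\infty)$. On the part of this interval where $U_k>0$, we have $U_k''=\frac12(v_k^2)'(U_k)$ almost everywhere. Since $v_k^2$ is $1$-Lipschitz and $\sigma_k/\beta_k=1/8$, the derivative $U_k'$ is $\frac12$-Lipschitz on $\mathbb R$.

Let $I(r)$ equal $0$ for $r\le0$, $3r^2-2r^3$ for $0\le r\le1$, and $1$ for $r\ge1$. Then $0\le I'\le3/2$, and $I'$ is $6$-Lipschitz.

**Components.** The variable is $x=(x_1,\dots,x_n)$, with blocks $x_k\in(\mathbb R^{d_0})^N$ for a large integer $d_0$. Draw independent uniform vectors $\xi_{k,i}\in\{\pm d_0^{-1/2}\}^{d_0}$. Let $u_{k,i}\in(\mathbb R^{d_0})^N$ have $\sqrt N\xi_{k,i}$ in position $i$ and zeros elsewhere. Then $u_k=\frac1N\sum_iu_{k,i}$ is a unit vector, and $\|u_{k,i}-u_k\|\le\sqrt N$. Define

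$$z_k=2\langle u_k,x_k\rangle-\|x_k\|,\qquad q_k=\big(\|x_k\|^2-(z_k)_+^2\big)^{1/2},\qquad W_k=R_k(z_k)-\langle u_k,x_k\rangle,$$

$$\chi_k=I\Big(2-\frac{\|x_k\|}{a_k}\Big),\qquad G_1=1,\qquad G_k=I\Big(\frac{z_{k-1}-\beta_{k-1}}{a_k}\Big)\quad(k\ge2).$$

The components are

$$\phi_i(x)=\sum_{k=1}^n\Big[\tfrac12q_k^2+U_k(z_k)+\sigma_kG_k\chi_k\big(R_k(z_k)-\langle u_{k,i},x_k\rangle\big)\Big].\tag{4.2}$$

Their average is $\phi=\sum_kF_k$, where $F_k=\frac12q_k^2+U_k(z_k)+\sigma_kG_k\chi_kW_k$.

The first term of $F_k$ is a valley along the ray through $u_k$, and the second is its floor. The third pushes $x_k$ into the valley once the previous block has opened the gate $G_k$. Lemmas 4.1–4.5 hold for every choice of the $\xi_{k,i}$.

### 4.2. Lower bound analysis

**Lemma 4.1.** *Consider one block and omit its index.*

*(i) Let $\alpha,\alpha'\ge0$, with $\alpha=0$ if $z\le0$. Then*

$$\|\nabla(q^2/2)-\alpha\nabla z-\alpha'u\|^2\ge\tfrac12\big(q^2+(\alpha+\alpha')^2\big).$$

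*(ii) We have $W\ge-q^2/(2\beta)$ and $|W|\le\beta/2+q$.*

*(iii) If $z\ge\beta$, then $-q\le W\le0$ and $\|\nabla W\|\le q/\beta$.*

*(iv) If $z<\beta$ and $\|x\|\ge2\beta$, then $q\ge\beta$.*

*Proof.* Write $r=\|x\|$, $t=\langle u,x\rangle$ and $V=q^2/2$. Suppose that $z>0$. Then $r/2<t\le r$, $\nabla z=2u-x/r$, and

$$q^2=4t(r-t),\qquad0\le t-z=r-t\le q/2.\tag{4.3}$$

Moreover, $\langle x,\nabla z\rangle=z$ and $\|\nabla z\|\ge\langle u,\nabla z\rangle\ge1$. Since $\nabla V=x-z\nabla z$, we obtain

$$\|\nabla V\|^2=r^2-2z^2+z^2\|\nabla z\|^2\ge q^2,$$

$$\langle\nabla V,\nabla z\rangle=z(1-\|\nabla z\|^2)\le0,\qquad\langle\nabla V,u\rangle=\frac{2(r-t)^2}r\le\frac q2.$$

If instead $z\le0$, then $\nabla V=x$ and $q=r$. So again $\|\nabla V\|\ge q$ and $\langle\nabla V,u\rangle\le q/2$.

In both cases, the vector $w=\alpha\nabla z+\alpha'u$ satisfies $\|w\|\ge\langle u,w\rangle\ge\alpha+\alpha'$ and

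$$\langle\nabla V,w\rangle\le\alpha'q/2\le\tfrac12\|\nabla V\|\|w\|.$$

Hence $\|\nabla V-w\|^2\ge\frac12(\|\nabla V\|^2+\|w\|^2)$, which proves (i).

If $z\ge\beta$, then $r\ge t\ge\beta$ and $W=t-r=-q^2/(4t)$. Also, $\|\nabla W\|^2=\|u-x/r\|^2=q^2/(2tr)$. With (4.3), this proves (iii) and the first bound of (ii) in this case. If $z<\beta$, then

$$W+\frac{q^2}{2\beta}=\frac\beta2+\frac{r^2}{2\beta}-t\ge r-t\ge0.$$

The second bound of (ii) follows from $0\le R(z)-z_+\le\beta/2$ and $|t-z_+|\le q$. Part (iv) is immediate from the definition of $q$. □

**Lemma 4.2.** *If $k<n$ and $\beta_k\le z\le\beta_k+a_{k+1}$, then $\sigma_{k+1}\le v_k(U_k(z))<\sqrt{U_k(z)}$.*

*Proof.* Since $v_k(y)\le3g(s_{2k}+y)$, the definition of $U_k$ gives

$$\Lambda(s_{2k}+U_k(z),s_{2k-1})\le3(z-\beta_k)\le3a_{k+1}\le\tfrac\tau2g(s_{2k}).$$

On the other hand, $\Lambda(s_{2k},s_{2k-1})=\tau g(s_{2k})$. Thus $\Lambda(s_{2k},s_{2k}+U_k(z))\ge\frac\tau2g(s_{2k})$, and so $U_k(z)\ge\frac\tau2g(s_{2k})^2$.

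By (4.1), the square root does not attain the minimum defining $v_k$. The other two terms are at least $3g(s_{2k})\ge\sigma_{k+1}$. □

For each block, define

$$(\alpha_k,\alpha_k')=\begin{cases}\big(v_k(U_k(z_k)),\ 0\big),&z_k\ge\beta_k,\\\big(\sigma_k(1-G_k\chi_k)R_k'(z_k),\ \sigma_kG_k\chi_k\big),&z_k<\beta_k.\end{cases}$$

Let $Z\ge0$ be given by $Z^2=\sum_k\big(q_k^2+(\alpha_k+\alpha_k')^2\big)$.

**Lemma 4.3.** *At every point, $\|\nabla\phi\|^2\ge Z^2/5$.*

*Proof.* Differentiation gives $\nabla_{x_k}\phi=\nabla(q_k^2/2)-\alpha_k\nabla z_k-\alpha_k'u_k+E_k$, where

$$E_k=\mathbf 1_{\{z_k\ge\beta_k\}}\sigma_kG_k\chi_k\nabla W_k+\sigma_kG_kW_k\nabla\chi_k+\sigma_{k+1}\chi_{k+1}W_{k+1}\nabla_{x_k}G_{k+1}.$$

The last term is absent for $k=n$. We bound the three terms using $\sigma_k/a_k\le18\nu$ and $\|\nabla z_k\|\le3$.

- The first has norm at most $q_k/8$, by Lemma 4.1(iii).
- The second vanishes unless $\|x_k\|\ge a_k\ge2\beta_k$. In that case $|W_k|\le2q_k$, by Lemma 4.1(ii)–(iv). Its norm is therefore at most $54\nu q_k$.
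- The third vanishes unless $\beta_k<z_k<\beta_k+a_{k+1}$. In that case $\sigma_{k+1}\le\alpha_k$, by Lemma 4.2. Its norm is therefore at most $81\nu|W_{k+1}|\le81\nu(4\alpha_k+q_{k+1})$.

Consequently,

$$\Big(\sum_k\|E_k\|^2\Big)^{1/2}\le\Big(\frac18+459\nu\Big)Z\le\frac Z4.$$

Lemma 4.1(i) now gives $\|\nabla\phi\|\ge(2^{-1/2}-\frac14)Z\ge Z/\sqrt5$. □

**Lemma 4.4.** *We have $\min\phi=0$ and $\phi(0)\le\Delta$. If $z_n\le0$, then $\phi(x)>\epsilon$. Moreover, $\|\nabla\phi(x)\|\ge g(\phi(x))$ for all $x$.*

*Proof.* Lemma 4.1(ii) gives $F_k\ge U_k(z_k)\ge0$. All $F_k$ vanish when each $x_k$ is a large positive multiple of $u_k$, so $\min\phi=0$. If $z_n\le0$, then $\phi\ge U_n(0)\ge s_{2n-1}>\epsilon$.

Next, $U_k\le y_k+4\sigma_k^2$ and $\sigma_k|W_k|\le\frac92\sigma_k^2+\frac12q_k^2$. Lemma 3.1(ii) gives $9\sigma_k^2\le\tau g(s_{2k-1})^2\le s_{2k-2}-s_{2k-1}$. Thus

$$F_k\le y_k+9\sigma_k^2+q_k^2\le f_{k-1}-f_k+q_k^2.\tag{4.4}$$

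Summing at $x=0$ gives $\phi(0)\le f_0=\Delta$. By Lemma 4.1(iii), we also have

$$F_k\le U_k(z_k)+q_k^2\qquad\text{if }z_k\ge\beta_k.\tag{4.5}$$

Call block $k$ *finished* if $z_k\ge\beta_k$ and $\alpha_k=\sqrt{U_k(z_k)}$. A finished block satisfies $F_k\le\alpha_k^2+q_k^2$. If $k<n$, it also has $G_{k+1}=1$, by Lemma 4.2.

If every block is finished, then $\phi\le Z^2$, and so $g(\phi)^2\le\nu Z^2$. Otherwise, let $k$ be the first unfinished block. Then $G_k=1$. Applying (4.4) to the later blocks gives

$$\phi\le f_k+(F_k-q_k^2)+Z^2.$$

*Case $z_k\ge\beta_k$.* Put $s=f_k+U_k(z_k)\le s_{2k-1}$. By (4.5), $\phi\le s+Z^2$. Since the block is unfinished,

$$Z\ge\alpha_k=\min\{\sigma_k,\ 3g(s_{2k}+U_k(z_k))\}\ge3g(s).$$

*Case $z_k<\beta_k$.* If $\|x_k\|\le a_k$, then $\alpha_k'=\sigma_k$. Otherwise $q_k\ge\beta_k$, by Lemma 4.1(iv). With $s=s_{2k-1}$, either possibility gives $Z\ge\sigma_k=3g(s)$. The first inequality in (4.4) then yields $\phi\le s+10Z^2$.

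In both cases,

$$g(\phi)^2\le g(s)^2+10\nu Z^2\le\Big(\frac19+10\nu\Big)Z^2\le\frac{Z^2}5.$$

Lemma 4.3 completes the proof. □

**Lemma 4.5.** *There is an absolute constant $C_*\ge1$ such that $\nabla\phi$ is $C_*$-Lipschitz and each $\nabla(\phi_i-\phi)$ is $(C_*\sqrt N/\tau)$-Lipschitz.*

*Proof.* Let $A\in C^1(\mathbb R)$ be constant on $(-\infty,0]$, with an $M$-Lipschitz derivative. Then $A(z_k)$ has a $10M$-Lipschitz gradient. Indeed, away from the origin,

$$\|\nabla z_k\|\le3,\qquad\|\nabla^2z_k\|\le1/\|x_k\|,\qquad|A'(z_k)|\le M\|x_k\|,$$

and the gradient of $A(z_k)$ tends to zero at the origin. The same argument applies to $A(\|x_k\|)$.

It follows that $\frac12q_k^2+U_k(z_k)$ has an $O(1)$-Lipschitz gradient. It also follows that $G_k\chi_k$, which takes values in $[0,1]$, has a gradient of norm $O(1/a_k)$ with Lipschitz constant $O(1/a_k^2)$. This product vanishes for $\|x_k\|\ge2a_k$.

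Suppose that, on the ball $\|x_k\|\le2a_k$, a function $w(x_k)$ satisfies $|w|\le A_0$ and $\|\nabla w\|\le A_1$ and has an $A_2$-Lipschitz gradient. By the product rule, $\nabla(G_k\chi_kw)$ has Lipschitz constant $O(A_0/a_k^2+A_1/a_k+A_2)$. We apply this twice.

- For $w=\sigma_kW_k$, take $(A_0,A_1,A_2)=(3\sigma_ka_k,\ 4\sigma_k,\ 10/8)$. The resulting constant is $O(1)$.
- For $w=\sigma_k\langle u_k-u_{k,i},x_k\rangle$, take $(2\sqrt N\sigma_ka_k,\ \sqrt N\sigma_k,\ 0)$. The resulting constant is $O(\sqrt N/\tau)$.

The $k$th summand depends only on $(x_{k-1},x_k)$. Summands with indices of equal parity involve disjoint variables, so summing over $k$ costs at most a factor of two. □

**Lemma 4.6.** *Let $d_0$ be sufficiently large. Any algorithm that makes fewer than $nN/16$ calls to (4.2) returns a point with $z_n\le0$ with probability at least $9/10$.*

*Proof.* Condition on the internal randomness of the algorithm, and let $r=\lfloor N/16\rfloor+1$. After adding dummy queries, we may regard its output as query number $nr$. Divide the queries into $n$ consecutive stages of length $r$.

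Consider a simulated run. In stage $k$, the oracle answers with formula (4.2) after replacing $z_k,\dots,z_n$ by the constant $0$ wherever they occur. Then $G_j=0$ for $j>k$. An answer for component $i$ therefore depends only on $\xi_{k,i}$ and on the vectors of blocks $1,\dots,k-1$.

Reveal all vectors of these earlier blocks at the start of stage $k$, and reveal $\xi_{k,i}$ when component $i$ is queried in that stage. Each query point is determined by what has already been revealed. Conditionally on this information, the remaining vectors are independent and uniform.

Fix a query point $x$ in stage $k$ and an index $j\ge k$. In the sum

$$\langle u_j,x_j\rangle=N^{-1/2}\sum_{i=1}^N\langle\xi_{j,i},x_{j,i}\rangle,$$

at most $r-1\le N/16$ vectors have been revealed. By the Cauchy–Schwarz inequality, they contribute at most $\|x_j\|/4$. The remainder is a sum of independent signs whose coefficient vector has norm at most $\|x_j\|/\sqrt{Nd_0}$. By Hoeffding's inequality, it exceeds $\|x_j\|/4$ with probability at most $e^{-Nd_0/32}$.

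Choose $d_0$ so that $n^2r\,e^{-Nd_0/32}\le1/10$. With probability at least $9/10$, every query of every stage $k$ then has $z_j\le0$ for all $j\ge k$.

Each function of $z_j$ in (4.2) is $C^1$ and constant on $(-\infty,0]$. On this event, the simulated values and gradients therefore equal the true ones. By induction on the queries, the two runs coincide. □

**Theorem 4.1.** *There are absolute constants $c_0,c_*>0$ with the following property. Let $N\ge1$, $0<\delta\le\sqrt NL$ and $0<\epsilon\le\Delta/2$. Let $g$ be any modulus for which $g^2$ is $c_0L$-Lipschitz. For every randomized algorithm that makes fewer than $c_*Q$ oracle calls, there is an instance satisfying Assumptions I and II, with $\omega_0=0$, on which its output $\hat\omega$ satisfies*

$$\mathbb P\big(S(\hat\omega)>\epsilon\big)\ge9/10.$$

*If $\delta\le L$, every component of this instance has an $L$-Lipschitz gradient. Together with Theorem 3.2, the minimax number of calls for success probability $2/3$ is*

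$$\Theta\big(N\,K(\sqrt N/\delta)+K(1/L)\big).$$

*Proof.* First consider the normalized setting, in which $g^2$ is $\nu$-Lipschitz and $\tau\ge1/\nu$. If $K(\tau)\ge2$, then $n\ge K(\tau)/3$. By Lemmas 4.4 and 4.6, an algorithm with fewer than $NK(\tau)/48$ calls fails with probability at least $9/10$.

If $K(\tau)=1$, we use a single block and, similarly to [10], the quadratics

$$\phi_i(x)=\tfrac12\|x\|^2-\sqrt{2\Delta}\,\langle u_{1,i},x\rangle+\Delta.$$

Here $\min\phi=0$, $\phi(0)=\Delta$ and $\|\nabla\phi\|^2=2\phi\ge g(\phi)^2$. The bounds of Lemma 4.5 hold because $\nabla\phi$ is $1$-Lipschitz and $\phi_i-\phi$ is linear. A call to component $i$ reveals only $\xi_{1,i}$, so the argument of Lemma 4.6 applies with $n=1$. Finally, $z_1\le0$ implies $\phi\ge3\Delta/4>\epsilon$. The bound $NK(\tau)/48$ thus holds in this case too.

For general parameters, set

$$c_0=\frac\nu{2C_*},\qquad M=\frac L{2C_*},\qquad\tau=\frac{\sqrt N}{c_0\delta},\qquad\hat g=\frac g{\sqrt M},\qquad\hat\tau=M\tau.$$

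Then $\hat g^2$ is $\nu$-Lipschitz and $\hat\tau=L\sqrt N/(\nu\delta)\ge1/\nu$. By (1.3), the pairs $(\hat g,\hat\tau)$ and $(g,\tau)$ define the same proximal map.

Let $\hat\phi_i$ be the normalized instance for $(\hat g,\hat\tau)$, and put $\phi_i(\omega)=\hat\phi_i(\sqrt M\omega)$. Then $\|\nabla\phi\|\ge g(\phi)$ everywhere. By Lemma 4.5, $\nabla\phi$ is $(L/2)$-Lipschitz and $\nabla(\phi_i-\phi)$ is $(\nu\delta/2)$-Lipschitz. This verifies both assumptions and the assertion about individual components. By Lemma 3.1(iii), any algorithm with fewer than

$$\frac{N\,K(\sqrt N/\delta)}{48\lceil1/c_0\rceil}$$

calls fails with probability at least $9/10$.

Now apply this result with one component and $\delta=L$, and repeat that component $N$ times. The resulting sum satisfies Assumption I for every $\delta>0$. It gives the lower bound $K(1/L)/(48\lceil1/c_0\rceil)$.

The larger of the two bounds is at least $c_*Q$, where $c_*=1/(96\lceil1/c_0\rceil)$. Averaging over the $\xi_{k,i}$ yields a fixed instance on which the given algorithm fails with the stated probability. □

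For $g(s)=\sqrt{s/\lambda}$, the Lipschitz hypothesis reads $\lambda L\ge1/c_0$. For the modulus in Corollary 3.2, it reads $\lambda L\ge2\theta/c_0$. Under these conditions, (3.4) is minimax optimal, and so is (3.5) in its stated range.

Some restriction of this kind is necessary. If $g(s)^2=2Ls$, one full gradient step of size $1/L$ reaches a minimizer, although $Q\to\infty$ as $\epsilon\to0$.

## 5. Conclusions

A stochastic three-term CG algorithm with steps in a fixed band solves gradient dominated finite sums in $O(NK(\sqrt N/\delta)+K(1/L))$ oracle calls. The bound holds for every modulus, and the algorithm need not know the modulus. Under the hypotheses of Theorem 4.1, no randomized algorithm does better by more than a constant factor. Linear convergence in the setting of [3] and the upper bound (1.2) of [15] are special cases.

The results have three limitations. First, the algorithm needs upper bounds on $L$ and $\delta$, and we have not optimized its constants or tested it numerically. Second, the hard instances are high-dimensional, and their gradients are Lipschitz but not everywhere differentiable. Third, the constant $c_0$ is small, so under Polyak's condition with $\delta=L$ the lower bound of [15] covers smaller condition numbers than ours.
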